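\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\FAIL}{\texttt{FAIL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Perfect $L_p$ Sampling in Sublogarithmic Time,\\ and the Exact Price of the Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect $L_p$ sampler reads a stream of insertions and deletions to a vector $f\in\Z^n$ and returns $i$ with probability $|f_i|^p/\|f\|_p^p$, up to an additive $n^{-c}$. Jayaram and Woodruff built such samplers in nearly optimal space with $\poly(n)$ update time, and later work reduced the time to $\poly(\log n)$.

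For every $p\in(0,2]$ we give a perfect sampler with worst-case update time $\poly(\log\log n)$ on updates of magnitude at most $\poly(\log n)$, which includes the usual $\pm1$ streams. On updates of polynomial magnitude the time is $O(\log^{0.372}n)$. The sampler needs no random oracle, and uses the optimal $O(\log^2 n)$ bits for $p<2$ and $O(\log^3 n)$ bits for $p=2$. In contrast, we prove that a small linear sketch updated in place needs $\Omega(\log n/\log\log n)$ time, even for approximate sampling.

We also determine the cost of the additive error. For $p<2$ and $2\le k\le\sqrt n$, the space complexity of sampling with error $n^{-k}$ in the random oracle model is $\Theta(k\log^2 n/\log k)$. Both the upper and the lower bound improve on what was known.
\end{abstract}

\section{Introduction}

Many algorithms for massive data work with a few coordinates of the input, chosen in proportion to their importance. When the input is a vector $f$ that arrives as a \emph{turnstile stream} of positive and negative updates, the standard way to obtain such coordinates is the $L_p$ sampler of Monemizadeh and Woodruff \cite{MW}.

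\begin{definition}
A \emph{$(\gamma,\delta)$ $L_p$ sampler} is a one-pass algorithm with the following guarantee on every fixed stream whose final vector $f$ is nonzero. It outputs \FAIL{} with probability at most $\delta$. Conditioned on not failing, its output is within total variation distance $\gamma$ of the distribution $(|f_i|^p/\|f\|_p^p)_{i\in[n]}$. It is \emph{perfect} if $\gamma=n^{-c}$, where the constant $c$ can be chosen freely.
\end{definition}

The first samplers \cite{MW,AKO,JST} distorted the probabilities by a multiplicative factor. Jayaram and Woodruff \cite{JW} removed this distortion. For $p<2$ their space is within $O((\log\log n)^2)$ of the $\Omega(\log^2n\log(1/\delta))$ lower bound \cite{KNPWWY}. However, they duplicate every coordinate polynomially many times, and an update takes polynomial time. Swartworth, Woodruff and Zhou \cite{SWZ} obtained polylogarithmic update time for $p<2$ by simulating the duplicates through numerical Fourier inversion. Woodruff and Zhou \cite{WZ} recently did the same, in expectation, for $p=2$.

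The additive error $\gamma$ is less well understood. Jayaram, Woodruff and Zhou \cite{JWZ} proved an $\Omega(\min\{n,\log(1/\gamma)\})$ lower bound. For $\gamma=n^{-k}$ this is $\Omega(k\log n)$, while the upper bound they record for $p<2$ is $O(k\log^2n)$.

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & Space (bits) & Update time & Citation\\\hline
$(0,2)$ & $O(\log^2n\,(\log\log n)^2)$ & $\poly(n)$ & \cite{JW}\\
$2$ & $O(\log^3n)$ & $\poly(n)$ & \cite{JW}\\
$(0,2)$ & $\log^2n\cdot\poly(\log\log n)$ & $\poly(\log n)$ & \cite{SWZ}\\
$2$ & $\log^3n\cdot\poly(\log\log n)$ & $\poly(\log n)$ expected & \cite{WZ}\\\hline
$(0,2)$ & $O(\log^2n)$ & $\poly(\log\log n)$ \ / \ $O(\log^{0.372}n)$ & Theorem \ref{thm:main}\\
$2$ & $O(\log^3n)$ & $\poly(\log\log n)$ \ / \ $O(\log^{0.372}n)$ & Theorem \ref{thm:main}\\\hline
\end{tabular}
\caption{Perfect samplers with constant $\delta$ and no random oracle. In the last two rows, the first time is for updates of magnitude $\poly(\log n)$ and the second for magnitude $\poly(n)$. Both are worst case.}
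\end{figure}

\subsection{Our Contributions}

Theorem \ref{thm:main} gives a perfect sampler that uses $O(\log^2n\log(1/\delta))$ bits for $p<2$ and $O(\log^3n\log(1/\delta))$ bits for $p=2$. If updates have magnitude at most $M$, its worst-case update time is
\[
O\Big(\log(1/\delta)\cdot\min\big\{\log(2M)\,(\log\log n)^{O(1)},\ (\log n)^{\omega'-2}\big\}\Big),
\]
where $\omega'$ is any constant larger than the matrix multiplication exponent $\omega$ in characteristic zero. For $\pm1$ updates and constant $\delta$, this is exponentially faster than \cite{SWZ,WZ}. The exponent $0.372$ comes from $\omega<2.372$ \cite{ADVXXZ}. The bound $\omega\le 9/4$ in the preprint \cite{OAI} would lower it to any constant above $1/4$.

Theorems \ref{thm:error} and \ref{thm:errorlb} show that for $p<2$ and $2\le k\le\sqrt n$, an $(n^{-k},1/2)$ sampler needs exactly $\Theta(k\log^2n/\log k)$ bits in the random oracle model. The upper bound uses a second algorithm, for which we make no claim of time efficiency.

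Finally, Theorem \ref{thm:timelb} shows that every linear sketch of polylogarithmic size for $L_p$ sampling has $\Omega(\log n/\log\log n)$ nonzero entries in an average column. Thus the times above cannot be reached by adding a column to the sketch whenever an update arrives.

\subsection{Applications}

Our fast sampler also learns the sign of the sampled coordinate (Lemma \ref{lem:sound}), which is what the reduction of \cite{JST} from finding duplicates requires. That reduction makes only unit updates. After its input-independent initialization, a duplicate among $n+1$ items from $[n]$ can therefore be found with constant probability in $O(\log^2n)$ bits and $\poly(\log\log n)$ time per item.

Very small errors matter when the errors of many samplers add up \cite{JWZ}. For $p<2$ and $\gamma=2^{-n^a}$ with $0<a\le1/2$, Theorem \ref{thm:error} uses only $O(\log(1/\gamma))$ bits.

\subsection{Our Techniques}

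\paragraph{Prior Algorithms.}
Precision sampling \cite{AKO,JST} multiplies each coordinate by a heavy-tailed weight and looks for a product that stands out. The chance of recognizing that product depends on the noise from the other coordinates, and so on which coordinate was chosen. The duplication of \cite{JW} suppresses this dependence, because removing one of $n^c$ duplicates hardly changes the noise.

\paragraph{Our Algorithm.}
We give each coordinate a \emph{geometric} number of copies, with constant mean, and allow only the first to be sampled. By memorylessness, once the first copy is removed the others look like a fresh set. This is a discrete relative of the Mecke formula for Poisson processes \cite{LP}. Consequently a first copy of value $t$ is accepted with a probability $\Psi(t)$ that is the same for all coordinates. We never need to compute $\Psi$, since for weights of density proportional to $w^{-1-p}$,
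\[
\int_0^\infty w^{-1-p}\Psi(w|f_i|)\,dw=|f_i|^p\int_0^\infty t^{-1-p}\Psi(t)\,dt .
\]

\paragraph{Short Weights.}
Fast updates require integer weights that typically have $O(\log\log n)$ bits. Such coarse rounding would normally cause a $1/\poly(\log n)$ bias. We add Gaussian noise to the sketch at query time, which makes $\Psi$ analytic. The sum over integers then matches the integral up to an exponentially small error, as in the analysis of the trapezoidal rule \cite{TW}.

\paragraph{Derandomization.}
The same noise lets us use bounded independence in place of a pseudorandom generator. The argument adapts the combination of smoothing and inclusion--exclusion of Kane, Nelson and Woodruff \cite{KNW}, and works with characteristic functions as in \cite{GKM,JW}.

\paragraph{Optimizing the Runtime.}
We process updates in batches. Batched evaluation of hash polynomials comes from \cite{KNPW}, and treating a batch as a small matrix product comes from Alman and Yu \cite{AY}. With short weights and small updates, one factor of this product is sparse, and word-level parallelism suffices.

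\paragraph{Smaller Errors.}
For $p<2$, removing the $\sqrt k$ largest copies shrinks the noise by a factor $k^{\Omega(1)}$. Each counter then supplies $\Omega(\log k)$ bits of confidence, which accounts for the saving of $\log k$.

\section{Preliminaries}

The stream has $\poly(n)$ updates $f_i\leftarrow f_i+\Delta$, with integers $|\Delta|\le M\le\poly(n)$. Let $U=\poly(n)$ be a known bound on $\|f\|_\infty$, and let $L=\lceil\log_2n\rceil$. We take $n$ large and $p$ fixed, with its digits available to any precision needed. Hidden constants may depend on $p$, and $\tilde O$ hides powers of $\log\log n$. We write $\mathbf 1_e$ for a standard basis vector, and $\rnd$ for entrywise rounding to the nearest integer.

Time is measured on a word RAM with $\Theta(L)$-bit words and the usual arithmetic, Boolean and shift operations. We call any $O(L)$-bit string a word. Tables that do not depend on the stream are prepared in advance and count towards the space.

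\begin{fact}[\cite{CW}]\label{fact:jl}
Let $(a_e)$ be $m$-wise independent uniform vectors in $\{\pm1\}^m$. For each fixed real vector $v$, with probability $1-2^{-\Omega(m)}$ we have $\frac12\sqrt m\|v\|_2\le\|\sum_ev_ea_e\|_2\le2\sqrt m\|v\|_2$.
\end{fact}

\begin{fact}\label{fact:gauss}
A standard Gaussian $G\in\R^d$ satisfies $\Pr[\|G\|_2^2>td]\le(t\ee^{1-t})^{d/2}$ for $t\ge1$. A ball of radius $r\sqrt d$ in $\R^d$ has volume at most $(2\pi\ee r^2)^{d/2}$.
\end{fact}

As in sparse recovery \cite{GLPS,LNNT}, we identify a dominant coordinate with an error-correcting code.

\begin{fact}[\cite{Spielman}]\label{fact:code}
There are an absolute constant $\eps\in(0,1/8)$ and a length $m_0=\Theta(L)$ with the following property. For each multiple $m=O(L)$ of $m_0$ there is a code $\Enc:[n]\to\{\pm1\}^m$, computed by a Boolean circuit of size $O(L)$, from which $68\eps^2m$ errors can be corrected in $\poly(L)$ time and $O(L)$ words.
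\end{fact}

For $m=m_0$ these are Spielman's codes. For larger $m$, repeat the codeword and take majorities before decoding, which at most halves the correctable fraction.

\section{Geometric Duplication}\label{sec:copies}

Both of our algorithms sketch the random vector $z$ defined in this section. The construction has an integer parameter $H$ with $L\le H\le n$. Let $W$ be the least power of two that is at least $H^3$, and put
\[
Q=\lceil\log_2(n^{1+1/p}U)\rceil,\qquad S=W\|f\|_p .
\]
Let $R=1$ if $p<2$. If $p=2$, let $R$ be the least power of two that is at least $Q$.

\paragraph{Weights.}
Choose a \emph{level} $\ell\in\{0,\dots,Q-1\}$. Each $\ell\ge1$ has probability $2^{-\lceil p\ell\rceil-c_p}$, where the integer constant $c_p$ leaves probability at least $1/2$ for $\ell=0$. Then choose $w$ uniformly among the integers of $[W2^\ell,W2^{\ell+1})$. The resulting law $\nu$ can be sampled exactly from $O(L)$ bits, and $\nu(w)=\Theta(W^pw^{-1-p})$ on its support. For a suitable constant $c'>0$ we can therefore define $\rho(w)\in[0,1]$ by
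\[
\nu(w)\rho(w)=c'W^pw^{-1-p}.
\]

\paragraph{Copies.}
Coordinate $i$ draws a count $N_i\in\{0,\dots,H\}$ with $\Pr[N_i\ge j]=8^{-j}$. It has copies $e=(i,j)$ for $0\le j\le H$, and $(i,j)$ is \emph{active} if $j\le N_i$. The copy $(i,0)$ is an \emph{anchor}, with weight $w_e=W$ and bucket $\beta_e=1$. Every other copy has a weight $w_e\sim\nu$ and a uniform bucket $\beta_e\in[R]$. Put $z_e=w_ef_i$ if $e$ is active, and $z_e=0$ otherwise. For a vector $v$ indexed by copies, $v^{(b)}$ is its restriction to bucket $b$.

Each copy will also receive a random column of a sketching matrix. In the \emph{ideal model}, all of the underlying random choices are independent.

\begin{proposition}\label{prop:memory}
In the ideal model, condition on $N_i\ge1$ and on the weight, bucket and column of $(i,1)$. Delete this copy and rename $(i,j+1)$ as $(i,j)$ for $j\ge1$. The resulting family of active copies, with their weights, buckets and columns, is within total variation distance $8^{-H}$ of the unconditioned family.
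\end{proposition}
\begin{proof}
Let $N$ satisfy $\Pr[N\ge j]=8^{-j}$ for all $j\ge0$. The count $N_i$ has the law of $\min\{N,H\}$, and the new count has the law of $\min\{N,H-1\}$. Nothing else changes in law.
\end{proof}

\begin{proposition}\label{prop:size}
Suppose that the counts, weights and buckets of any two coordinates are distributed as in the ideal model.
\begin{enumerate}
\item[(a)] For $\lambda>0$, the expected number of copies with $|z_e|>\lambda S$ is $O(\lambda^{-p})$. The expected sum of $z_e^2$ over the remaining copies is $O(R\lambda^{2-p}S^2)$.
\item[(b)] There is a constant $C$ such that $\Pr[\max_b\|z^{(b)}\|_2>C\lambda S]=O(\lambda^{-p})$ for $\lambda\ge1$.
\item[(c)] $\Pr[\max_b\|z^{(b)}\|_2\ge S]=\Omega(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both $w\sim\nu$ and $w=W$ satisfy $\Pr[w>t]=O((W/t)^p)$ and $\E[w^2;w\le t]=O(RW^pt^{2-p})$. Take $t=\lambda S/|f_i|$ and sum over the support of $f$, using $\E N_i=O(1)$. This proves (a).

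For $p<2$, part (b) follows by Markov's inequality. For $p=2$, the anchors contribute $S^2$ to the squared norm of bucket $1$. Let $V_b$ be the sum of $z_e^2$ over the other copies in bucket $b$ with $|z_e|\le\lambda S$. Then $\E V_b=O(S^2)$. Since $\E[w^4;w\le t]=O(W^2t^2)$ and $\E N_i^2=O(1)$, pairwise independence of the coordinates gives $\mathrm{Var}(V_b)=O(\lambda^2S^4/R)$. So $V_b$ exceeds its mean by $\lambda^2S^2$ with probability $O(1/(R\lambda^2))$. A union bound over $b$, together with (a), proves (b).

For $p=2$, the anchors give (c). For $p<2$ and $f_i\ne0$, we have $W\le S/|f_i|\le W2^Q/n$. Hence the event $\{|z_{(i,1)}|\ge S\}$ has probability $\Theta(|f_i|^p/\|f\|_p^p)$. These events are pairwise independent and their probabilities sum to $\Theta(1)$. By the second moment method, one of them occurs with probability $\Omega(1)$.
\end{proof}

We next show that integer weights are as good as continuous ones for any test that is applied after adding Gaussian noise.

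\begin{lemma}\label{lem:quad}
Let $\Psi(t)=\E F(tu+\tau G,\zeta)$, where $F$ takes values in $[0,1]$ and $G$ is a standard Gaussian vector independent of the random pair $(u,\zeta)$. Assume that $\Psi$ is even and that always $\tau\ge H\|u\|_2\|f\|_\infty$. Let $2W\|f\|_\infty\le T\le W2^{Q-2}$, and suppose that $\Psi(t)\le\eta$ whenever $|t|\notin[T/2,2T]$. Then for every $i$,
\[
\E_{w\sim\nu}[\rho(w)\Psi(wf_i)]=\kappa|f_i|^p\pm O(\eta+\ee^{-H}),\qquad
\kappa=c'W^p\int_{T/2}^{2T}t^{-1-p}\Psi(t)\,dt .
\]
\end{lemma}
\begin{proof}
If $f_i=0$, the left side is at most $\eta$. Otherwise put $x=|f_i|\ge1$. Write the expectation over $G$ as an integral against the Gaussian density centered at $tu$. This extends $\Psi$ to an entire function. Replacing $t$ by $t+\ii y$ multiplies the modulus of that density by $\exp(y^2\|u\|_2^2/(2\tau^2))$. Since $F\ge0$, the function $g(s)=W^ps^{-1-p}\Psi(sx)$ satisfies
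\[
|g(s+\ii y)|\le2g(s)\qquad(s>0,\ |y|\le H).
\]

Let $a=W-\frac12$ and $b=W2^Q-\frac12$. Let $\Gamma_+$ and $\Gamma_-$ run from $a$ to $b$ along the upper and lower halves of the boundary of $[a,b]+\ii[-H,H]$. The residue theorem gives
\[
\sum_{w\in\Z\cap(a,b)}g(w)-\int_a^bg(s)\,ds=\int_{\Gamma_+}\frac{g(s)\,ds}{\ee^{-2\pi\ii s}-1}+\int_{\Gamma_-}\frac{g(s)\,ds}{\ee^{2\pi\ii s}-1}.
\]
On the horizontal sides the denominators have modulus at least $\ee^{2\pi H}-1$. As $\int_a^\infty W^ps^{-1-p}ds=O(1)$, these sides contribute $O(\ee^{-H})$. On the vertical sides the denominators have modulus at least $2$. Since $ax<T/2$ and $bx>2T$, these sides contribute $O(H\eta/W)=O(\eta)$.

Finally, the range $sx\notin[T/2,2T]$ contributes $O(\eta)$ to $\int_a^bg$. On substituting $t=sx$, the rest equals $x^p\kappa/c'$.
\end{proof}

\section{The Sampling Algorithm}\label{sec:main}

Let $m=\Theta(L)$ be a large multiple of $m_0$, and set $H=m$ and $d=Rm$. We call a quantity \emph{negligible} if it is at most $n^{O(1)}2^{-\Omega(m)}$, with constants that do not depend on the ratio $m/L$. Increasing that ratio makes a negligible quantity smaller than any fixed power of $1/n$.

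View $y\in\R^d$ as $R$ blocks $y_b\in\R^m$, and let $\|y\|_*=\max_b\|y_b\|_2/\sqrt m$. Each copy $e=(i,j)$ has a uniform sign vector $a_e\in\{\pm1\}^m$. Its column $u_e\in\R^d$ equals $a_e$ in block $\beta_e$ and is zero elsewhere. Its second column $u'_e$ is defined in the same way from the entrywise product of $a_e$ and $\Enc(i)$.

The counts $N_i$, the pairs $(w_e,\beta_e)$, and the vectors $a_e$ come from three independent hash functions. Each is a random polynomial of degree less than $K$ over a binary field with $O(L)$-bit elements, and so is $K$-wise independent. Here $K$ is a large constant multiple of $d$. The algorithm appears in Figure \ref{fig:alg}, where $\eps$ is from Fact \ref{fact:code} and $C_1$ is a large constant.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{\texttt{Geometric Sampler}

Maintain $Y=\sum_ez_eu_e$ and $Y'=\sum_ez_eu'_e$. Also maintain a sketch $Y^\circ$, built like $Y$ with independent hash functions. On a query:
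\begin{enumerate}
\item Let $T=\lceil2C_1\|Y^\circ\|_*\rceil$. Output \FAIL{} unless $W\le T\le W2^{Q-2}$.
\item Let $\tau=\eps T/8$ and $\tilde Y=\rnd(Y+\tau G)$, for a fresh standard Gaussian $G\in\R^d$.
\item Let $b$ maximize $\|Y_b\|_2$. Decode $(\mathrm{sign}(Y_{b,r}Y'_{b,r}))_{r\in[m]}$ to an index $i\in[n]$.
\item Let $e=(i,1)$. If $e$ is active and $\|\tilde Y-\sigma Tu_e\|_*\le\eps T$ for some $\sigma\in\{\pm1\}$, output $i$ with probability $\rho(w_e)$. In all other cases output \FAIL.
\end{enumerate}}}
\caption{One instance of the sampler.}\label{fig:alg}
\end{figure}

The threshold $T$ is independent of $Y$ and $Y'$, so for now we fix $T\in[W,W2^{Q-2}]$. A copy $e$ \emph{passes with sign $\sigma$} if $\|\tilde Y-\sigma Tu_e\|_*\le\eps T$. Let $A_i$ be the event that Step 4 would produce an output if it were run on the index $i$.

\begin{lemma}\label{lem:sound}
Fix the buckets, a copy $e=(i,j)$, and any real vector $z$. Let the sign vectors be $K$-wise or fully independent. Except with negligible probability, the following holds. If $e$ passes with sign $\sigma$, then every bucket of $z-\sigma T\mathbf 1_e$ has Euclidean norm at most $4\eps T$, and Step 3 returns $i$.
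\end{lemma}
\begin{proof}
By Fact \ref{fact:gauss}, except with negligible probability,
\begin{equation}\label{eq:noise}
\|\tilde Y-Y\|_*\le2\tau+\tfrac12\le\eps T/2 .
\end{equation}
Apply Fact \ref{fact:jl} to each bucket of $v=z-\sigma T\mathbf 1_e$, for both values of $\sigma$ and both families of columns. If $e$ passes, then $\|Y-\sigma Tu_e\|_*\le2\eps T$. Hence $\|v^{(b)}\|_2\le4\eps T$ for all $b$, and so $\|Y'-\sigma Tu'_e\|_*\le8\eps T$.

In particular, Step 3 selects $b=\beta_e$. In this block, at most $4\eps^2m$ entries of $Y$ differ from those of $\sigma Tu_e$ by $T$ or more. At most $64\eps^2m$ entries of $Y'$ differ that much from those of $\sigma Tu'_e$. In every other position $r$, the product has sign $\Enc(i)_r$. Now apply Fact \ref{fact:code}.
\end{proof}

Thus the probability of outputting $i$ is $\Pr[A_i]$, up to a negligible error.

\begin{lemma}\label{lem:ideal}
Suppose $T\ge2W\|f\|_\infty$. There is $\kappa_T\ge0$ such that, in the ideal model, $\Pr[A_i]$ is within a negligible error of $\kappa_T|f_i|^p/8$ for every $i$. If $T\ge C_1S$, then $\kappa_T=\Omega((W/T)^p)$.
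\end{lemma}
\begin{proof}
Let $u$ be the column of a fresh non-anchor copy, independent of $Y$, and define
\[
\Psi(t)=\Pr\Big[\min_{\sigma=\pm1}\|\rnd(tu+Y+\tau G)-\sigma Tu\|_*\le\eps T\Big].
\]
By Proposition \ref{prop:memory}, $\Pr[A_i]=\frac18\E_{w\sim\nu}[\rho(w)\Psi(wf_i)]\pm8^{-m}$.

The function $\Psi$ is even, because $u$ and $-u$ have the same law. If $|t|\notin[T/2,2T]$, then $|t-\sigma T|>4\eps T$ for both signs. In that case $\Psi(t)$ is negligible, by Lemma \ref{lem:sound} applied to the fresh copy. Also $\tau\ge\eps m^3\|f\|_\infty/4\ge H\|u\|_2\|f\|_\infty$. Lemma \ref{lem:quad} now gives the first claim.

If $T\ge C_1S$ and $C_1$ is large, then Proposition \ref{prop:size}(b) and Fact \ref{fact:jl} give $\|Y\|_*\le\eps T/4$ with probability at least $2/3$. Together with \eqref{eq:noise}, this shows that $\Psi(t)\ge1/2$ for $|t-T|\le\eps T/4$. The second claim follows from the formula for $\kappa$.
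\end{proof}

To return to the actual hash functions, define
\[
\Lambda(s)=\sum_i\E_{w\sim\nu}\big[1-\exp(-w^2f_i^2/s^2)\big].
\]
Call $T$ \emph{admissible} if $T\ge2W\|f\|_\infty$ and $\Lambda(T/\sqrt m)\le40d$. We prove the following in Section \ref{sec:derand}.

\begin{lemma}\label{lem:derand}
If $T$ is admissible, then each $\Pr[A_i]$ differs negligibly from its value in the ideal model. If $T$ is not admissible, then each $\Pr[A_i]$ is negligible.
\end{lemma}

\begin{theorem}\label{thm:main}
Fix $p\in(0,2]$, $c\ge1$ and $\omega'>\omega$. For every $\delta\in(0,1/2]$ there is an $(n^{-c},\delta)$ $L_p$ sampler for turnstile streams that uses $O(\log^2n\log(1/\delta))$ bits if $p<2$, and $O(\log^3n\log(1/\delta))$ bits if $p=2$, including all stored randomness. Its worst-case update time is
\[
O\Big(\log(1/\delta)\cdot\min\big\{\log(2M)\,(\log\log n)^{O(1)},\ (\log n)^{\omega'-2}\big\}\Big),
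\]
and its query time is $\poly(\log n)\cdot\log(1/\delta)$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:sound}--\ref{lem:derand}, given $T$, one instance outputs $i$ with probability $q_T|f_i|^p$ up to a negligible error. Here $q_T=\kappa_T/8$ if $T$ is admissible and survives Step 1, and $q_T=0$ otherwise.

Apply Proposition \ref{prop:size}(b,c) and Fact \ref{fact:jl} to $Y^\circ$. For a large constant $C_2$, we get $C_1S\le T\le C_2S$ with probability $\Omega(1)$. Such a $T$ survives Step 1, since $W\le S\le W2^Q/n$. It is also admissible. Indeed, first copies are active with probability $1/8$, so Proposition \ref{prop:size}(a) gives $\Lambda(s)=O(R(S/s)^p)$. Hence $\Lambda(T/\sqrt m)=O(Rm^{p/2}C_1^{-p})\le d$. For these $T$, Lemma \ref{lem:ideal} gives $q_T=\Omega(\|f\|_p^{-p})$.

Averaging over $T$, the instance outputs $i$ with probability $q|f_i|^p/\|f\|_p^p$ up to a negligible error, where $q=\Omega(1)$ does not depend on $i$. The implementation in Section \ref{sec:time} adds only negligible errors. Choose $m$ so that the total error for each $i$ is at most $n^{-c-2}$. Conditioned on success, the output is then within $n^{-c}$ of the $L_p$ distribution.

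Run $O(\log(1/\delta))$ independent instances and report the first success. This leaves the conditional distribution unchanged. An instance stores $O(d)$ counters and hash coefficients, each of $O(L)$ bits. Lemma \ref{lem:update} and Section \ref{sec:query} bound the time and the working space.
\end{proof}

\section{Time and Space Complexity}\label{sec:time}

\subsection{Optimizing the Update Time}

Consider an array of $g$ words, each divided into $g$ fields, where $g$ is a power of two. A field has an address of $2\log_2g$ bits. Exchanging one bit of the word index with one bit of the field index takes $O(g)$ masks and shifts. Any permutation of the address bits is a product of $O(\log g)$ such exchanges. So these rearrangements, which include transposition, take $\tilde O(g)$ time.

Alman and Yu \cite{AY} solve the next problem in time $L^{2\omega/3+o(1)}$. We need a bound that improves when the entries are short.

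\begin{proposition}\label{prop:matvec}
Let $A\in\{0,1\}^{m\times m}$ be stored with one word per column. Let $v\in\Z^m$ have $O(L)$-bit entries of total bit length $\Gamma$. Using $O(L)$ words, $Av$ can be computed in time $\tilde O(L+\Gamma)$, and also in time $O(L^{\omega'-1})$.
\end{proposition}
\begin{proof}
Choose a field width $b=\Theta(\log L)$ with a large constant, and a power of two $g=\Theta(L/\log L)$. Treat the positive and negative entries of $v$ separately. Split the columns of $A$ into groups of $g$. Split its rows, and also the bit positions of the entries of $v$, into arithmetic progressions of difference $b$ and length at most $g$.

After shifting and masking, we have $\tilde O(1)$ subproblems, which we solve in turn. Each consists of two $g\times g$ zero-one matrices with one entry per field: a submatrix $A'$ stored by columns, and a matrix $V$ stored by rows. Row $j$ of $V$, read as an integer, is a shifted piece of $|v_j|$. It suffices to compute $A'V$ stored by rows. Its row $r$, read as an integer, is then the sum of the pieces selected by row $r$ of $A'$.

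\emph{First bound.} For each $(j,y)$ with $V_{jy}=1$, add column $j$ of $A'$ to column $y$ of the product. This is one word addition, and no field overflows. Scanning the rows of $V$ up to their leading ones takes $O(g+\Gamma)$ time. Finish with a transposition.

\emph{Second bound.} Fix $\omega<\omega''<\omega'$. For some power of two $q$ there is a bilinear algorithm with integer coefficients and $r$ multiplications, where $q^2<r\le q^{\omega''}$, that computes a fixed positive multiple $D$ of the product of two $q\times q$ matrices. Take $g=s^2$ with $s=q^t$. Recursion computes $D^t$ times an $s\times s$ product, over any ring, with $P=r^t\le s^{\omega''}$ multiplications. We run it as two depth-first procedures. One lists the $P$ pairs of factors, and the other reads their products in order and assembles the answer. Each makes $O(P)$ linear operations and stores $O(s^2)$ ring elements.

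Work modulo $2^b$ in every field. Fieldwise addition costs $O(1)$, and fieldwise multiplication costs $O(b)$ by shifting and adding. Rearrange $A'$ and $V$ into $s\times s$ arrays of $s\times s$ blocks, with one block per word, and apply the recursion to these arrays. Collect the block products that it requests in groups of $g$. After a transposition, each product in a group occupies its own field position. One fieldwise run of the same recursion then performs all $g$ of them in time $\tilde O(P)$.

The total time is $\tilde O(P^2/g)=\tilde O(L^{\omega''-1})$, and the space is $O(g)$ words. The result is $D^{2t}A'V$ modulo $2^b$. Since $D^{2t}=L^{O(1)}$, we may take $2^b>D^{2t}g$. Rearranging by rows and dividing by $D^{2t}$ gives $A'V$.
\end{proof}

\begin{lemma}\label{lem:update}
The sketches of Figure \ref{fig:alg} can be maintained in $O(d)$ words, with worst-case update time $\min\{\tilde O(\log(2M)),O(L^{\omega'-2})\}$, by a procedure that aborts with negligible probability. An instance that has aborted outputs \FAIL.
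\end{lemma}
\begin{proof}
We describe how to apply a batch of $d$ updates to $Y$ and $Y'$. The sketch $Y^\circ$ is treated in the same way. Sort the batch and merge equal indices. This leaves at most $d$ indices, each with a net change $|\Delta_i|\le dM$.

\emph{Hashing.} A field operation takes $\tilde O(1)$ time \cite[Proposition 3]{AY}. A polynomial of degree less than $K'$ can be evaluated at $K'$ points with $O(K'\log^3K')$ field operations \cite[Chapter 10]{GG}, and hence in that much space. Cut each hash polynomial and each list of points into pieces of size $K'=\lceil K/\log^3K\rceil$, and combine the values by Horner's rule. We obtain $O(d)$ hash values in $\tilde O(d)$ time and $O(d)$ words. A count or a level is read from a hash value by binary search.

\emph{Size of the batch.} Compute the counts, and abort if their sum exceeds $d$. They are independent and $\E4^{N_i}\le2$, so this has probability at most $2^{-d}$. Now at most $2d$ copies are active, including anchors. Compute their weights, buckets and signs. The levels of the non-anchors are independent, with $\E2^{p\ell/2}=O(1)$. Their sum therefore exceeds a suitable $O(d)$ bound with probability at most $2^{-d}$, and we abort if it does. Over $\poly(n)$ batches, the probability of aborting is negligible. Otherwise the numbers $v_e=w_e\Delta_i$ have total bit length $\tilde O(d\log(2M))$.

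\emph{Encoding.} Take $\Theta(L)$ indices at a time and transpose their bits. Evaluate the circuit of Fact \ref{fact:code} on all of them with one word operation per gate, and transpose back. This takes $\tilde O(d)$ time in total.

\emph{Accumulation.} Sort the active copies by bucket. Divide them into $O(R)$ groups, each consisting of at most $m$ copies from one bucket. A group changes one block of $Y$ and one of $Y'$ by a $\pm1$ matrix times the vector of its $v_e$. A $\pm1$ matrix is the difference of two zero-one matrices, so Proposition \ref{prop:matvec} applies. The whole batch costs $\min\{\tilde O(d\log(2M)),O(dL^{\omega'-2})\}$.

For a worst-case bound, use two buffers as in \cite{KNPW,AY}. While one fills, each arriving update performs a $1/d$ fraction of the work on the other.
\end{proof}

\subsection{Derandomizing the Algorithm}\label{sec:derand}

The proof of Lemma \ref{lem:derand} uses two propositions. The first reduces the problem to low frequencies, and the second handles the counts and weights.

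\begin{proposition}\label{prop:fourier}
Let $X,X'\in\R^d$ be independent of $G$, and suppose their characteristic functions $\varphi,\varphi'$ differ by at most $2^{-8d}$ whenever $\|\xi\|_2\le4\sqrt d/\tau$. If $E$ is covered by two balls of radius $16\tau\sqrt d$, then
\[
\big|\Pr[X+\tau G\in E]-\Pr[X'+\tau G\in E]\big|\le6\cdot2^{-3d}.
\]
\end{proposition}
\begin{proof}
By Fourier inversion, the two densities differ everywhere by at most $(2\pi\tau^2)^{-d/2}\,\E|\varphi(G/\tau)-\varphi'(G/\tau)|$. Fact \ref{fact:gauss} gives $\Pr[\|G\|_2>4\sqrt d]\le2^{-8d}$, so the expectation is at most $3\cdot2^{-8d}$. The volume of $E$ is at most $2(2\pi\tau^2)^{d/2}(16\sqrt\ee)^d$, and $16\sqrt\ee<2^5$.
\end{proof}

\begin{proposition}\label{prop:product}
For each $i$, let $t_i(w,\beta)\in[0,2]$ have mean $\mu_i$ under a random weight and bucket, and let $\mu=\sum_i\mu_i$. Let $\Pi$ be the product of $1-t_i(w_e,\beta_e)$ over the active non-anchor copies $e=(i,j)$. Then $\E\Pi$ is within $2^{2-K}\ee^\mu$ of its ideal value. The same holds if we condition on one first copy being active, condition on its weight and bucket, and omit it from $\Pi$.
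\end{proposition}
\begin{proof}
Let $s_e=t_i(w_e,\beta_e)$ for the copies in the product, and $s_e=0$ for the others. Let $\Sigma_r$ be the $r$th elementary symmetric polynomial of the $s_e$, and put $J=K-1$. Order the copies and iterate the identity $\prod_e(1-s_e)=1-\sum_es_e\prod_{e'>e}(1-s_{e'})$. Since $|1-s_e|\le1$, we get
\[
\Big|\Pi-\sum_{r<J}(-1)^r\Sigma_r\Big|\le\Sigma_J .
\]
For $r\le J$, the expectation of $\Sigma_r$ is the same in both models, with or without the conditioning. So it suffices to bound $2\E\Sigma_J$ in the ideal model.

There, the number $N$ of factors belonging to a given coordinate satisfies $\Pr[N\ge j]\le8^{-j}$. For $0\le y\le4$ this gives $\E(1+y)^N\le1+y\sum_{j\ge1}5^{j-1}8^{-j}=1+y/3$. Therefore
\[
\E\Sigma_J\le2^{-J}\,\E\prod_e(1+2s_e)\le2^{-J}\prod_i(1+2\mu_i/3)\le2^{-J}\ee^\mu.\qedhere
\]
\end{proof}

We only use this with $\mu=O(d)$. The error is then at most $2^{-8d}$, provided $K/d$ is a large enough constant.

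\begin{proof}[Proof of Lemma \ref{lem:derand}]
Let $e=(i,1)$.

\emph{Inadmissible thresholds.} If $T<2W\|f\|_\infty$, some anchor has magnitude greater than $T/2$, and Lemma \ref{lem:sound} shows that $\Pr[A_i]$ is negligible.

If $\Lambda(T/\sqrt m)>40d$, then by continuity $\Lambda(s)=40d$ for some $s\ge T/\sqrt m$. Apply Proposition \ref{prop:product} with $t_{i'}=1-\exp(-w^2f_{i'}^2/s^2)$. Keeping only first copies bounds the ideal expectation by $\prod_{i'}(1-\mu_{i'}/8)\le\ee^{-5d}$. Hence $\E\exp(-\|z\|_2^2/s^2)\le2\ee^{-5d}$. By Markov's inequality, $\|z\|_2^2>4ds^2\ge4RT^2$ except with probability $2\ee^{-d}$. But the conclusion of Lemma \ref{lem:sound} implies $\|z\|_2\le T+4\eps T\sqrt R<2T\sqrt R$. Again $\Pr[A_i]$ is negligible.

\emph{Admissible thresholds.} Let $z^-$ be $z$ with entry $e$ set to zero, and let $Y^-=Y-z_eu_e$. Once $z_e$ and $u_e$ are fixed, $e$ passes exactly when $Y^-+\tau G$ lies in a fixed set. This set is covered by two balls of radius $(\eps T+\frac12)\sqrt d\le16\tau\sqrt d$. By Proposition \ref{prop:fourier}, we need only compare characteristic functions of $Y^-$ at frequencies with $\|\xi\|_2^2\le16d/\tau^2=O(d/T^2)$. We pass to the ideal model in two steps.

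First make the signs fully independent. Fix all counts, weights and buckets, with $e$ active. If some bucket of $z^-$ has norm greater than $T$, then by Lemma \ref{lem:sound} the probability of $A_i$ is negligible both before and after the change. Otherwise, condition on $a_e$. Then $\langle\xi,Y^-\rangle$ is a weighted sum of $(K-1)$-wise independent signs, with variance
\[
V=\sum_b\|(z^-)^{(b)}\|_2^2\,\|\xi_b\|_2^2\le T^2\|\xi\|_2^2=O(d).
\]
Let $J$ be the largest even integer below $K$. The first $J$ moments of this sum are as for independent signs, and the $J$th is at most $(J-1)!!\,V^{J/2}$. By Taylor's theorem, the characteristic function changes by at most
\[
2(J-1)!!\,V^{J/2}/J!\le2(\ee V/J)^{J/2}\le2^{-8d}.
\]

Next make the counts, weights and buckets fully independent. Condition on $N_i\ge1$ and on $w_e,\beta_e,a_e$, and average over the other signs. The characteristic function of $Y^-$ becomes $\E\Pi$ times a fixed factor in $[-1,1]$ from the anchors, where $\Pi$ is defined by
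\[
t_{i'}(w,\beta)=1-\prod_{r=1}^m\cos(wf_{i'}\xi_{\beta,r})\le\min\{2,\ w^2f_{i'}^2\|\xi_\beta\|_2^2\}.
\]
The mean of $\|\xi_\beta\|_2^2$ over $\beta$ is $\|\xi\|_2^2/R=O(m/T^2)$. By concavity, and because $\min\{1,y\}\le2(1-\ee^{-y})$, we have $\mu=O(\Lambda(T/\sqrt m))=O(d)$. The conditional form of Proposition \ref{prop:product} completes the proof.
\end{proof}

\subsection{Query Time}\label{sec:query}

A query first applies the buffered updates. Since $Y$ is integral, $\tilde Y=Y+\rnd(\tau G)$. We sample each entry of $\rnd(\tau G)$ to within total variation distance $2^{-m}$ by binary search on the Gaussian distribution function, evaluated to $O(L)$ bits by its power series. We compute $\rho(w_e)$ to the same precision. These approximations have a negligible effect. The remaining steps are integer arithmetic, three hash evaluations, and one call to the decoder. The query takes $\poly(L)$ time and $O(d)$ words.

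\section{Reducing the Additive Error}

In the random oracle model, the algorithm may reread an unlimited string of random bits at no cost in space. The ideal model of Section \ref{sec:copies} is then available directly.

\begin{theorem}\label{thm:error}
Fix $p\in(0,2)$. For every integer $2\le k\le\sqrt n$ there is an $(n^{-k},1/2)$ $L_p$ sampler in the random oracle model that uses $O(k\log^2n/\log k)$ bits.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, we may assume that $k$ exceeds a large constant. Use the copies of Section \ref{sec:copies} with $H=4kL$. In this proof, for a large constant $C$, set
\[
m=\lceil CkL/\log_2k\rceil\le H,\qquad\alpha=k^{(2-p)/16}.
\]

\emph{The algorithm.} Give each copy a uniform column $u_e\in\{-k,\dots,k\}^m$, and maintain $Y=\sum_ez_eu_e$. Independently, estimate $\|f\|_p$ within a factor of two, with probability $2/3$, in $O(L)$ bits \cite{Indyk}. This yields an integer $T$ with $C_1S\le T\le5C_1S$ with probability $2/3$, where $C_1$ is a large constant. Fail unless $W\le T\le W2^{Q-2}$. Put $\theta=kT/\alpha$, $\tau=\theta/8$ and $\tilde Y=\rnd(Y+\tau G)$.

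A \emph{certificate} for an active copy $e$ is an integer vector $v$, supported on at most $\sqrt k+1$ active copies, such that
\[
\big||v_e|-T\big|\le T/8,\qquad|v_{e'}|\le T/8\ \ (e'\ne e),\qquad\Big\|\tilde Y-\sum_{e'}v_{e'}u_{e'}\Big\|_2\le\theta\sqrt m .
\]
Search exhaustively for the least $i$ such that $(i,1)$ has a certificate. If there is one, output it with probability $\rho(w_{(i,1)})$. In all other cases fail.

\emph{Certificates are accurate.} Fix $T$, $G$, the active copies and a real vector $z$. Consider a fixed $v$ with $|z_{e'}-v_{e'}|\ge T/8$ for some $e'$, and fix every column except $u_{e'}$. If the third condition holds, then at least $m/2$ entries of $\sum_e(z_e-v_e)u_e+\tau G$ have magnitude at most $2\theta+\frac12\le3\theta$. In each row, at most $48k/\alpha+1$ of the $2k+1$ possible entries of $u_{e'}$ allow this. So the third condition has probability at most
\[
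2^m(25/\alpha)^{m/2}\le\alpha^{-m/4}\le2^{-C(2-p)kL/64}.
\]
There are $n^{O(\sqrt k)}$ candidates $v$. For large $C$, except with probability $\eta=n^{-3k}$, every certificate therefore satisfies $\|z-v\|_\infty<T/8$.

On this event, a certified copy has magnitude between $3T/4$ and $5T/4$, and every other copy has magnitude below $T/4$. In particular, at most one copy is certified. If $T<2W\|f\|_\infty$, then the anchors prevent any first copy from being certified.

\emph{The output distribution.} Suppose $T\ge2W\|f\|_\infty$. Add to the random family a fresh active copy with value $t$ and column $u$, and let $\Psi(t)$ be the probability that it has a certificate. This function has the form required by Lemma \ref{lem:quad}, with $\zeta$ consisting of $u$ and the family. It is even by the symmetry of $u$. By the previous step, it is at most $\eta$ for $|t|\notin[T/2,2T]$. Also
\[
\tau\ge kH^3\|f\|_\infty/(4\alpha)\ge Hk\sqrt m\,\|f\|_\infty\ge H\|u\|_2\|f\|_\infty .
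\]
Having a certificate does not depend on the names of the copies. By Proposition \ref{prop:memory} and Lemma \ref{lem:quad}, the algorithm outputs $i$ with probability $\kappa_T|f_i|^p/8\pm O(\eta)$.

\emph{The success probability.} Suppose $C_1S\le T\le5C_1S$, and put $\lambda=k^{-1/(4p)}$. Call a copy large if $|z_e|>\lambda S$. By Proposition \ref{prop:size}(a), the expected number of large copies is $O(k^{1/4})$, and some copy exceeds $T/8$ in magnitude with probability $O(C_1^{-p})$. The sketch of the copies that are not large has expected squared norm
\[
O(k^2m\lambda^{2-p}S^2)=O(\theta^2m/C_1^2),
\]
where we used $\lambda^{2-p}\le\alpha^{-2}$. So with probability at least $1/2$, all of the following hold: at most $\sqrt k$ copies are large, none exceeds $T/8$, the sketch of the rest has norm at most $\theta\sqrt m/4$, and $\|G\|_2\le2\sqrt m$.

In that case, for $|t-T|\le T/9$, the large entries of $z$ together with $\rnd(t)$ form a certificate for the fresh copy. Indeed, the residual is at most $(\theta/4+k/2+2\tau+1/2)\sqrt m\le\theta\sqrt m$. Hence $\kappa_T=\Omega(\|f\|_p^{-p})$.

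Averaging over $T$, we output $i$ with probability $q|f_i|^p/\|f\|_p^p\pm O(n^{-3k})$, where $q=\Omega(1)$. A constant number of repetitions gives an $(n^{-k},1/2)$ sampler.

\emph{Space.} The counters take $O(mL)$ bits, and a candidate certificate takes $O(\sqrt kL)$ bits. The entries of the rounded noise and the final coin are sampled one at a time as in Section \ref{sec:query}, with $O(kL)$-bit arithmetic. All of this is $O(kL^2/\log k)$.
\end{proof}

\section{Lower Bounds}

Both arguments place independent inputs at geometrically growing scales, as in the augmented indexing reduction of \cite{JST}. The vectors have entries of size $\poly(n)$, so they can be produced by $\poly(n)$ unit updates. We write $\HH$ for entropy and $\II$ for mutual information. We use the following form of Fano's inequality: if $X$ is uniform on $[N]$ and can be guessed from $Z$ with probability $1/6$, then $\II(X;Z)\ge\frac16\log_2N-1$.

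\subsection{The Additive Error}

\begin{theorem}\label{thm:errorlb}
Fix $p>0$. For every integer $2\le k\le\sqrt n$, an $(n^{-k},1/2)$ $L_p$ sampler needs $\Omega(k\log^2n/\log k)$ bits, even with a random oracle.
\end{theorem}
\begin{proof}
Let $N=\lfloor n^{1/4}\rfloor$, $B=\lceil(2k)^{1/p}\rceil$ and $D=\lfloor\log_Bn^{2/p}\rfloor=\Omega(\log n/\log k)$. Identify $[D]\times[k]\times[N]$ with a subset of $[n]$. Alice holds independent uniform values $X_{j,r}\in[N]$ for $(j,r)\in[D]\times[k]$. She adds $B^j$ to each coordinate $(j,r,X_{j,r})$ and sends the state $\mathcal M$ of the sampler.

Bob shares the oracle, knows all values at scales above $j$, and wants $X_{j,r}$. He deletes the higher scales. He then tries every guess for the other $k-1$ values at scale $j$. For each guess he restarts from the same state, subtracts $B^j$ from the guessed coordinates, and queries the sampler. He reports the first answer of the form $(j,r,x)$.

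Whatever the guess, $(j,r,X_{j,r})$ is the only nonzero coordinate of that form. So the probability that any query produces a wrong report is at most $N^kn^{-k}=o(1)$. Under the correct guess, the other nonzero coordinates have total $p$th power at most $2kB^{(j-1)p}\le B^{jp}$. That query returns $(j,r,X_{j,r})$ with probability at least $\frac12(\frac12-n^{-k})$. Hence Bob is right with probability at least $1/6$.

By Fano's inequality, $\II(X_{j,r};\mathcal M\mid X_{>j},\text{oracle})=\Omega(\log n)$. Since the values are independent, the chain rule gives $\II(X;\mathcal M\mid\text{oracle})=\Omega(Dk\log n)$.
\end{proof}

\subsection{Sketches Updated in Place}

We model a linear sketch with $s$ cells as a random homomorphism $\phi:\Z^n\to\mathbb G_1\times\dots\times\mathbb G_s$, where each $\mathbb G_r$ is an abelian group of order at most $\poly(n)$. The output is computed from $\phi$ and $\phi(f)$. Applying a unit update to coordinate $i$ in place changes every cell in which $\phi(\mathbf 1_i)$ is nonzero. Related bounds are known for sparse dimension reduction \cite{NN} and for high-probability estimation and heavy hitters \cite{LNN}. The next one needs only constant success probability.

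\begin{theorem}\label{thm:timelb}
Fix $p>0$. Suppose a linear sketch with $s\le\poly(\log n)$ cells yields a $(1/10,1/2)$ $L_p$ sampler. Let $t$ be the expected number of nonzero cells of $\phi(\mathbf 1_I)$, for uniform $I\in[n]$. Then $t=\Omega(\log n/\log\log n)$.
\end{theorem}
\begin{proof}
Let $h=L+s+\lceil\sum_r\log_2|\mathbb G_r|\rceil=\poly(L)$. Put $N=h^3$, $B=\lceil(2N)^{1/p}\rceil$ and $D=\lfloor\log_Bn\rfloor=\Theta(L/\log L)$. Fix $\phi$ for now. With independent uniform indices $I_{j,r}$, define
\[
Z_0=0,\qquad Z_j=Z_{j-1}+B^j\sum_{r=1}^N\phi(\mathbf 1_{I_{j,r}})\quad(1\le j\le D).
\]
For a set $P$ of cells, write $y_{-P}$ for the part of $y$ outside $P$. Let $P'$ be the support of the column of an independent uniform index, and put $F_j=\HH(Z_j\mid P',(Z_j)_{-P'})$. Then $F_0=0$ and $F_D=O(L\,\E|P'|)$.

Fix $j$. Let $I=I_{j,1}$, let $P$ be the support of $\phi(\mathbf 1_I)$, and let $X=Z_{j-1}+B^j\phi(\mathbf 1_I)$. The $N$ indices at scale $j$ are independent and play symmetric roles, so $\II(I;Z_j)\le h/N$. By Pinsker's inequality, $(P,Z_j)$ and $(P',Z_j)$ are within total variation distance $1/h$. They take at most $2^h$ values, so the entropies of any function of these two pairs differ by $O(1)$. Conditioning further on $I_{j,2},\dots,I_{j,N}$ gives
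\[
F_j+O(1)\ge\HH(Z_j\mid P,(Z_j)_{-P})\ge\HH(X\mid P,X_{-P})=F_{j-1}+\II(I;X\mid P).
\]
The equality holds because $X_{-P}=(Z_{j-1})_{-P}$ is independent of $I$ given $P$, while $\HH(X\mid I,X_{-P})=F_{j-1}$. Listing the elements of $P$ shows that $\HH(P)=O((1+\E|P|)\log L)$. Therefore
\[
\II(I;X)\le F_j-F_{j-1}+O((1+\E|P|)\log L).
\]

Now average over $\phi$. With probability $1-o(1)$ all the indices are distinct. In that case $X$ is the sketch of a vector in which $I$ carries at least half of the $p$th power mass. So the sampler returns $I$ with probability at least $1/6$, and $\II(I;X\mid\phi)=\Omega(L)$. Summing over $j$ yields $\Omega(DL)\le O(tL)+O(D(1+t)\log L)$, which proves the theorem.
\end{proof}

\section{Conclusion}

A constant expected number of copies per coordinate is enough for perfect sampling. This leads to $\poly(\log\log n)$ update time on streams of small updates, and to the exact dependence of the space on the additive error for $p<2$.

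Several questions remain. For updates of polynomial magnitude our time depends on $\omega$, and we do not know whether $\poly(\log\log n)$ is possible. We also do not know whether the factor $\log(1/\delta)$ in the update time is needed. The sampler of Theorem \ref{thm:error} uses a random oracle and an exhaustive search, and it would be useful to reach the same space without them. Finally, the optimal dependence on the additive error for $p=2$ is not settled here.

\end{document}
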